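# A Direct Hardness Proof with a Short Solver Analysis for the Maximum Edge-Weighted Clique Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

The maximum edge-weighted clique problem (MEWCP) asks for a heaviest clique in a graph with nonnegative edge weights. Liu, Xiao, and Zhou proved, by a reduction from MAX-2-SAT, that it stays NP-hard on $n$-vertex graphs of minimum degree $n-2$. This paper makes two contributions. (1) We prove their theorem in a few lines, directly from the maximum independent set problem. The reduction uses only the weights 1, 2, and 3, and the whole argument relies on nothing beyond the NP-hardness of SAT. (2) We shorten the proof of their second theorem, that the solver MEWCat, started from any clique found in polynomial time, solves MEWCP in $O^*(1.4423^n)$ time. Here the saving is in the pruning rule, which we justify by one chain of inequalities.

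## Introduction

A *clique* is a set of pairwise adjacent vertices. Finding a largest one is the *maximum clique problem* (MCP), which is among the first problems shown to be NP-hard (Karp 1972). Its two basic weighted versions are the *maximum vertex-weighted clique problem* (MVWCP) and the *maximum edge-weighted clique problem* (MEWCP).

The two versions behave differently on nearly complete graphs. If the minimum degree is at least $n-3$, the complement consists of paths and cycles, so MVWCP is solvable in polynomial time. Liu, Xiao, and Zhou (2024) showed that MEWCP is already NP-hard at minimum degree $n-2$. We regard this as their main theorem, and theirs is the only published proof of it that we know. It represents each variable of a MAX-2-SAT formula by two nonadjacent vertices and encodes clause multiplicities in the weights. It depends on the hardness of MAX-2-SAT, which Garey, Johnson, and Stockmeyer (1974) obtained from 3-SAT with a ten-clause gadget.

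Our proof removes MAX-2-SAT, and hence this gadget, from the argument. It combines two known ideas. The first, which we keep from Liu, Xiao, and Zhou, is that a nonadjacent pair encodes a binary choice; see also Grishicheva and Seliverstov (2004). The second is that the independence number is the maximum, over all vertex sets, of the number of vertices minus the number of induced edges. This identity is classical in pseudo-Boolean optimization (Boros and Hammer 2002), and it also underlies the folklore encoding of independent sets in MAX-2-SAT.

On the algorithmic side, Shimizu, Yamaguchi, and Masuda (2020) bounded the weight of a clique by means of a vertex coloring. Ciccarelli et al. (2025) compare this bound with others and give a compact proof of it. Liu, Xiao, and Zhou tightened the bound and used it in their solver MEWCat. The running time of MEWCat comes from a pivot rule of the kind analyzed by Tomita, Tanaka, and Takahashi (2006).

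Our contributions are as follows.

- We give a shorter proof of the hardness theorem from a more basic starting problem. It uses three fixed positive weights and is verified by counting the edges of one clique. Table 1 compares the two proofs.
- We prove the theorem on MEWCat without the auxiliary vertex-and-edge-weighted graph, the directed weights, or the intermediate bound used in the original derivation. Our count of the search nodes is a rearrangement of a known argument.

| | Liu, Xiao, and Zhou (2024) | Theorem 1 below |
|---|---|---|
| Route from SAT | 3-SAT, then MAX-2-SAT | independent set |
| Imported gadget | ten clauses per 3-clause | none |
| Edge weights | computed from clause multiplicities | 1, 2, 3 |
| Verification | a weight calculation in each direction | one edge count and one deletion step |

Table 1: Two proofs that MEWCP is NP-hard at minimum degree $n-2$.

## Preliminaries

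An instance of MEWCP is a simple graph $G=(V,E,w)$ with $n$ vertices and nonnegative integer edge weights. We write $\delta(G)$ for its minimum degree and $N(v)$ for the neighborhood of $v$. The weight $W(C)$ of a clique $C$ is the sum of the weights of its edges. If $v$ is adjacent to all of $C$, we put $W(C,v)=\sum_{u\in C}w(u,v)$. As the weights are nonnegative, the optimum is attained by a clique that is *maximal* under inclusion. The $O^*$ notation suppresses factors polynomial in the input length.

A set of pairwise nonadjacent vertices is *independent*, and $\alpha(H)$ is the largest size of such a set in a graph $H$. Computing $\alpha(H)$ is MCP in the complement of $H$. For completeness, we recall why it is NP-hard (Karp 1972). Given a CNF formula with $m$ clauses, create a vertex for each occurrence of a literal, and join two occurrences if they lie in the same clause or are complementary. An independent set of size $m$ is a consistent choice of one literal from every clause, so it exists exactly when the formula is satisfiable. Deciding satisfiability is NP-hard (Cook 1971).

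## Computational Complexity

The condition $\delta(G)=n-2$ says that $G$ is a complete graph with a nonempty matching removed. All maximal cliques of such a graph have the same size. When we compare them, the weights $1,2,3$ therefore act like $-1,0,+1$. This lets us reward chosen vertices and penalize the edges between them.

**Theorem 1.** *MEWCP is NP-hard on graphs with $\delta(G)=n-2$, even if every edge weight is 1, 2, or 3.*

*Proof.* Let $H$ be a graph on a set $U$ of $h\ge1$ vertices. Add a copy $u'$ of each $u\in U$ and one further vertex $z$. Form $G$ by joining all pairs of these $n=2h+1$ vertices except the pairs $\{u,u'\}$, so that $\delta(G)=n-2$. Give weight 1 to the edges of $H$, weight 3 to the edges between $z$ and $U$, and weight 2 to all other edges. This takes polynomial time.

The maximal cliques of $G$ are the sets
$$K_A=\{z\}\cup A\cup\{u'\mid u\in U\setminus A\},\qquad A\subseteq U.$$
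Let $e(A)$ be the number of edges of $H$ inside $A$. Of the $h(h+1)/2$ edges of $K_A$, exactly $|A|$ have weight 3 and exactly $e(A)$ have weight 1. Hence
$$W(K_A)=h(h+1)+|A|-e(A).$$
Deleting one end of each of those $e(A)$ edges from $A$ leaves an independent set of $H$. Thus $|A|-e(A)\le\alpha(H)$, with equality when $A$ is a maximum independent set. The optimum of $G$ is therefore $h(h+1)+\alpha(H)$, and computing it is NP-hard. $\square$

**Remark.** Two weights suffice if we assume more, namely that finding a maximum cut in an unweighted simple graph is NP-hard (Garey, Johnson, and Stockmeyer 1974). Omit $z$, give $(u,v')$ weight 2 whenever $u$ and $v$ are adjacent in $H$, and give every other edge weight 1. The maximal clique $K_A\setminus\{z\}$ then weighs $h(h-1)/2$ plus the number of edges of $H$ between $A$ and $U\setminus A$. So MEWCP is NP-hard with weights in $\{1,2\}$ on complete graphs minus a perfect matching. Encoding cuts as weighted cliques is a familiar device; compare Williams (2005). We prefer the first proof because the cited hardness of maximum cut was itself derived from MAX-2-SAT.

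## The Branch-and-Bound Framework

The rest of the paper concerns the second theorem of Liu, Xiao, and Zhou and is independent of Theorem 1. We begin by describing their solver. It uses degrees to decide the order in which vertices are processed. Our proof works for every order, so we leave these choices open.

MEWCat stores the best clique found so far in a global variable $C_{max}$. It initializes $C_{max}$ by a heuristic and calls *Search*$(\emptyset,V)$. In each call, $C$ is a clique and every vertex of the candidate set $S$ is adjacent to all of $C$.

**Algorithm 1:** *Search*$(C,S)$

1. If $W(C)>W(C_{max})$, set $C_{max}\leftarrow C$.
2. If $S=\emptyset$, return.
3. Compute $B_1\subseteq S$ by *GetBranches*.
4. Choose $p\in S$ with the most neighbors in $S$, and set $B_2=S\setminus N(p)$.
5. Let $B=B_1$ if $|B_1|\le|B_2|$, and $B=B_2$ otherwise.
6. For each $v\in B$ in turn, call *Search*$(C\cup\{v\},S\cap N(v))$ and then delete $v$ from $S$.

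The function *GetBranches* distributes $S$ among $B_1$ and independent sets $I_1,I_2,\dots$, which it builds one after another. While building $I_k$, it takes an unprocessed vertex $v\in S$ with no neighbor in $I_k$ and computes
$$\sigma(v)=W(C,v)+\sum_{i<k}\max\{w(u,v)\mid u\in I_i\cap N(v)\},$$
$$upper(v)=W(C)+W(C,v)+\sum_{i<k}\max\{\sigma(u)+w(u,v)\mid u\in I_i\cap N(v)\},$$
where an empty maximum is 0. It puts $v$ into $I_k$ if $upper(v)\le W(C_{max})$, and into $B_1$ otherwise. When no such vertex is left, it opens $I_{k+1}$. It stops once all of $S$ has been processed.

## The Upper Bound

Following Shimizu, Yamaguchi, and Masuda (2020), we charge each edge to its later endpoint. Applied to a single clique, this justifies the pruning rule at once.

**Lemma 1.** *After Step 3, every clique $K\subseteq S\setminus B_1$ satisfies $W(C\cup K)\le W(C_{max})$.*

*Proof.* Step 1 covers $K=\emptyset$. Otherwise, the vertices of $K$ lie in distinct sets $I_i$. List them as $u_1,\dots,u_t,v$ in the order of these sets. Then
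$$
\begin{aligned}
W(C\cup K)&=W(C)+W(C,v)+\sum_{j=1}^{t}\Big(W(C,u_j)+\sum_{l<j}w(u_l,u_j)+w(u_j,v)\Big)\\
&\le W(C)+W(C,v)+\sum_{j=1}^{t}\big(\sigma(u_j)+w(u_j,v)\big)\\
&\le upper(v)\le W(C_{max}).
\end{aligned}
$$
The first two inequalities bound the term of each vertex by the maximum over its set $I_i$; the unused maxima are nonnegative. The last holds because $v\notin B_1$. $\square$

## Correctness and Running-Time Analysis

The count below uses the same inequality as the induction of Liu, Xiao, and Zhou. That inequality is also the basis of the short proofs by Kratsch and by Wood of the Moon–Moser bound on the number of maximal cliques; see Wood (2011).

**Theorem 2.** *For nonnegative weights and any initial clique computed in polynomial time, MEWCat finds an optimal clique in $O^*(1.4423^n)$ time.*

*Proof.* Fix an optimal clique $F$ that is maximal. The root call satisfies $C\subseteq F\subseteq C\cup S$ on entry; take a deepest call that does. If $S=\emptyset$, then $F=C$ and Step 1 ensures $W(C_{max})\ge W(F)$. Otherwise $F$ misses $B$, since the first vertex of $F$ handled in Step 6 would produce a deeper such call. But $F$ meets $B_2$, since otherwise $F\subseteq N(p)$ and $F$ would not be maximal. Hence $B=B_1$, and Lemma 1 with $K=F\setminus C$ gives $W(C_{max})\ge W(F)$. The weight of $C_{max}$ never decreases, so the output is optimal.

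Now consider a call with $b\ge1$ children, and let $d=|S\cap N(p)|$ at Step 4. Then $b\le|B_2|=|S|-d$, so each child has at most $d\le|S|-b$ candidates. Walk from the root to a leaf, always entering a child whose subtree has the most leaves. Let $b_1,\dots,b_r$ be the numbers of children of the internal nodes on this walk. Then $b_1+\dots+b_r\le n$, and the number of leaves of the whole tree is at most
$$b_1\cdots b_r\le 3^{(b_1+\dots+b_r)/3}\le3^{n/3}\le1.4423^n.$$
Here we used $b^3\le3^b$, which holds for $b=1,2,3$ and extends to larger integers because $(4/3)^3<3$. The tree has depth at most $n$, and each node takes polynomial time. $\square$

## Conclusions

The hardness of MEWCP at minimum degree $n-2$ follows directly from that of MCP. Giving each vertex a nonadjacent copy turns arbitrary vertex sets into cliques of one fixed size, and the weights 1, 2, and 3 then express the independence number. The correctness of MEWCat follows from one expansion of the weight of a clique, together with the standard pivot argument.
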